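# Safe Zones Below the Factor-Two Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SafeZone of a policy is a small set of states that a random trajectory rarely leaves. Let $k^*$ be the least size of a set with escape probability at most $\rho$. Cohen, Mansour and Moshkovitz learn a set with escape probability $2\rho+2\epsilon$ and size $(2+\delta)k^*$, and ask whether these factors can be improved. Linear programming gives all pairs of factors $(\alpha,\beta)$ with $1/\alpha+1/\beta=1$. We use the Markov property to beat every point of this curve. In polynomial time we learn a set with escape probability $1.91\rho$ and size $1.91k^*$. For size $(1+\delta)k^*$, with any fixed $\delta$, we lower the escape factor from $1+1/\delta$ to $O(\log(1/\delta))$. This order is optimal under the Small-Set Expansion Hypothesis. For horizon $H$, our algorithms use $\tilde O(Hk^*/\rho)$ trajectories.

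## 1 Introduction

A policy for a Markov decision process often spends almost all of its episodes in a small part of the state space. Knowing that part tells an operator which states to test and which episodes to flag. Cohen, Mansour and Moshkovitz [CMM] formalized this task as the SafeZone problem. A learner observes trajectories and must output a set of states that is small and is rarely escaped.

The two goals conflict, and the exact problem is NP-hard [CMM]. An algorithm is therefore judged by an escape factor $\alpha$ and a size factor $\beta$. The main theorem of [CMM] comes arbitrarily close to $(\alpha,\beta)=(2,2)$. Its proof regards a trajectory as an arbitrary random set of states, as does later work based on linear programming. We show that random sets generated by a Markov chain allow better factors.

**Contribution:** Section 2 defines the problem and summarizes the results. Section 3 reduces learning to a small known chain and recovers the known trade-off from a semidefinite relaxation. Section 4 gives two new rounding algorithms and the main theorem. Appendix A proves the matching logarithmic lower bound. Appendices B and C contain the remaining proofs.

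### 1.1 Related Work

**Safe zones and conformal subgraphs.** With probability $0.99$, the algorithm of [CMM] returns a set with escape probability at most $2\rho+2\epsilon$ and size at most $(2+\delta)k^*$. It uses
$$O\Big(\frac{k^*}{\delta^2\epsilon^2}\ln\frac{k^*}{\delta}+\frac{Hk^*}{\rho\delta^2}\Big)$$
trajectories. Gollapudi, Kollias, Munagala and Vijayaraghavan [GKMV, Theorem 1] study the same objective on weighted hypergraphs. By thresholding a linear program they obtain every pair with $1/\alpha+1/\beta=1$. To our knowledge these are the best earlier factors. The same curve appeared for unbalanced graph cuts [HKPS]. Our preprocessing uses the minimum-cut Lagrangian that also appears in [GKMV].

**Semidefinite rounding.** Removing global correlation in order to preserve a cardinality constraint is due to Raghavendra and Tan [RT]; see also [BRS]. We implement it by branching on eigenvectors, in the spirit of subspace enumeration [ABS]. Rounding with high Gaussian thresholds is standard for small-set expansion [RSTe]. Our lower bound starts from a theorem of Raghavendra, Steurer and Tulsiani [RSTu].

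**Online learning.** Our main subroutine uses multiplicative updates with a floor on the weights, a device from the tracking of experts [LW]. We run these updates backward through a Markov chain and normalize them in $\ell_2$. The final selection uses shared exponential clocks, as in [BNS].

## 2 The Safe Zone Problem

We use the model of [CMM]. A policy induces a Markov chain $\langle\mathcal S,P,s_0\rangle$. A trajectory $\tau=(s_0,\dots,s_H)$ consists of $H$ steps of this chain, and we also view it as a set. We write $\mathcal F_t$ for the history up to time $t$.

**Definition 2.1.** The *escape probability* of $F\subseteq\mathcal S$ is $\Delta(F)=\Pr[\tau\not\subseteq F]$. The set $F$ is a *$(\rho,k)$-SafeZone* if $\Delta(F)\le\rho$ and $|F|\le k$. For $\rho\in(0,1)$, the least $k$ for which such a set exists is $k^*$.

The learner knows $\rho$, $H$ and $s_0$, and can sample independent trajectories. It knows neither $P$ nor $k^*$. For a known chain, $\Delta(F)$ can be computed by dynamic programming. As is customary, we treat convex optimization, eigenvector computation and sampling from continuous distributions as exact. We write $\bar\Phi$ for the upper tail of the standard normal distribution.

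### 2.1 A Note on the Markov Property

We make no assumption of reversibility, mixing or layering. We do use the fact that the same $P$ governs every step. If transitions could depend on time, each hyperedge of a hypergraph could be given its own time slot, and the problem would contain the general one of [GKMV].

### 2.2 Summary of Contributions

| Algorithm | Escape probability | Set size |
|---|---|---|
| [CMM] | $2\rho+2\epsilon$ | $(2+\delta)k^*$ |
| **Window Rounding** | $1.91\rho$ | $1.91k^*$ |
| Thresholding [GKMV] | $(1+1/\delta)\rho$ | $(1+\delta)k^*$ |
| **Cover Rounding** | $O(\ln(1/\delta))\,\rho$ | $(1+\delta)k^*$ |

The next two statements are informal versions of Theorems 4.6 and A.2.

**Theorem 2.2.** Both new guarantees in the table can be met with $\tilde O(Hk^*/\rho)$ trajectories, in polynomial time for fixed $\delta$.

**Theorem 2.3.** Under the Small-Set Expansion Hypothesis, the order $\ln(1/\delta)$ cannot be improved.

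Our guarantees have no additive $\epsilon$, and our sample bound does not depend on $\delta$. On the other hand, it has a logarithmic factor on the term $Hk^*/\rho$ that [CMM] avoid, and our running times are larger than theirs.

## 3 Gentle Start

Throughout, $\kappa>0$ is a small constant that absorbs estimation errors. Constants hidden in $O(\kappa)$ are absolute.

**Reduction to a known chain.** The first step replaces the unknown chain by a small explicit one.

**Lemma 3.1.** Given an integer $\bar k$, one can use $O_\kappa\big(\frac{H\bar k}{\rho}\ln\frac{2\bar k}{\rho}\big)$ trajectories and polynomial time to report failure or construct:

- a set $V\ni s_0$ with $|V|\le3\bar k/\kappa$;
- a chain on $V\cup\{\bot\}$, with $\bot$ absorbing, whose escape probabilities we denote by $\hat\Delta$.

If $\bar k\ge k^*$, then with probability at least $0.995$ the construction succeeds and:

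1. some subset of $V$ is a $((1+O(\kappa))\rho,k^*)$-SafeZone;
2. $|\hat\Delta(F)-\Delta(F)|\le O(\kappa)(\rho+\Delta(F))$ for all $F\subseteq V$.

Accordingly, a *reduced instance* consists of a known chain on $V\cup\{\bot\}$ and numbers $\rho,k$, where $n=|V|\le6k/\kappa$ and some $F^*\subseteq V$ is a $(\rho,k)$-SafeZone. Until Theorem 4.6, the symbols $P,\Delta,\rho$ refer to a reduced instance.

**The relaxation.** The variables are a unit vector $e$ and vectors $h_{s,T}$ for $s\in V\cup\{\bot\}$ and $0\le T\le H$. In the intended one-dimensional solution, $e=1$ and $h_{s,T}$ is the probability that the chain started at $s$ is outside $F^*$ at some time in $\{0,\dots,T\}$. Put $h_{s,-1}=0$ and $h_s=h_{s,0}$, and define
$$d_{s,T}=h_{s,T}-\sum_{s'}P(s,s')h_{s',T-1},\qquad m_{s,T}=\langle e,h_{s,T}\rangle,\qquad x_s=m_{s,0},$$
$$\nu(s,s')=x_s+x_{s'}-\langle h_s,h_{s'}\rangle,\qquad \nu(\tau)=\max_{s,s'\in\tau}\nu(s,s').$$
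Thus $x_s$ stands for "$s$ is removed", and $\nu(s,s')$ for "$s$ or $s'$ is removed". The constraints are:

- **(R1)** Any two vectors among $e$, $e-h_{s,T}$, $h_{s,T}-h_{s,T-1}$ and $d_{s,T}$, over all $s,T$, have nonnegative inner product.
- **(R2)** $h_\bot=e$, and $\langle h_s,e-h_{s,T}\rangle=0$ for all $s$ and $T\ge0$.
- **(R3)** The squared distances $\|h_s-h_{s'}\|^2$ satisfy the triangle inequality.
- **(R4)** $\sum_{s\in V}(1-x_s)\le k$ and $m_{s_0,H}\le\rho$.
- **(R5)** The average of $\nu(\tau)$ over a fixed sample of simulated trajectories is at most $(1+\kappa)\rho$.

These constraints are convex in the Gram matrix. They imply $\|h_{s,T}\|\le1$, $\|h_s\|^2=\nu(s,s)=x_s$ and $\nu(s,s')\in[0,1]$.

Take $\mathrm{poly}(n,1/(\kappa\rho))$ simulated trajectories in (R5). Apply Hoeffding's inequality and a union bound over a grid of matrices $(\nu(s,s'))$. With probability $0.999$, the sample average of $\nu(\tau)$ is within $\kappa\rho$ of its expectation for every matrix with entries in $[0,1]$. We assume this event from now on. The intended solution is then feasible, and every feasible solution satisfies
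$$\mathbb E\,\nu(\tau)\le\bar\rho:=(1+2\kappa)\rho.$$

**Rounding by threshold.** For $\theta\in(0,1]$, let
$$F_\theta=\{s\in V:x_s<\theta\},\qquad K(\theta)=|F_\theta|,\qquad \Lambda(\theta)=\Pr[\nu(\tau)\ge\theta].$$
The function $K$ is nondecreasing, $\Lambda$ is nonincreasing, and
$$\Delta(F_\theta)\le\Lambda(\theta),\qquad \int_0^1K\le k,\qquad \int_0^1\Lambda\le\bar\rho. \tag{1}$$
Hence $F_\theta$ is a $(\bar\rho/\theta,\,k/(1-\theta))$-SafeZone for $\theta<1$. This is the trade-off of [GKMV].

**Weakness of the naive roundings.** If all relevant $x_s$ equal $1/2$, a threshold keeps all of these states or removes all of them. Removing each state independently gives the right size, but a long trajectory then almost surely meets a removed state. We need decisions that are nearly independent for typical pairs of states and strongly correlated along trajectories.

## 4 Algorithms for Detecting Safe Zones

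Let $\xi_s=h_s-x_se$, so that $\|\xi_s\|^2=x_s(1-x_s)$. A feasible solution is *$\eta$-spread* if $\sum_{s\in V}\langle v,\xi_s\rangle^2\le\eta n$ for every unit vector $v$. Both algorithms start from such a solution.

**Lemma 4.1.** An $\eta$-spread solution can be found in time $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(n,H,1/\rho)$.

**Lemma 4.2.** Suppose the solution is $(\omega^2/D)$-spread. Given at most $Dn$ vectors $b_i$ of norm at most $1$, one can compute an orthogonal projection $\Pi$ such that
$$\sum_i\langle v,\Pi b_i\rangle^2\le\omega n\quad\text{for all unit }v,\qquad\qquad \sum_{s\in V}\|\xi_s-\Pi\xi_s\|^2\le\omega n.$$

The first algorithm randomizes only over a window of values of $x_s$.

> **Algorithm 1: Window Rounding.** Parameters: $0<\theta_0<\theta_1<1$ and $\lambda,\omega>0$.
>
> 1. Take an $\omega^2$-spread solution. Let $W=\{s:\theta_0\le x_s<\theta_1\}$. Call $s,s'\in W$ *compatible* if $\nu(s,s')<\theta_1$.
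> 2. For a state $s$ and a label $\ell\in W$, put $R_s(\ell)=s$ if $s\in W$ and $s$ is incompatible with $\ell$. Otherwise put $R_s(\ell)=\ell$.
> 3. For all states $s$, find distributions $\pi_s$ on $W$ such that $\pi_s$ is the image of $\sum_{s'}P(s,s')\pi_{s'}$ under $R_s$.
> 4. For $s\in W$, let $y_s=2\sum_\ell\pi_s(\ell)\xi_\ell$. Obtain $\Pi$ from Lemma 4.2 for these vectors.
> 5. Draw a standard Gaussian vector $g$. Return $F_{\theta_1}\setminus\{s\in W:\langle g,\Pi y_s\rangle\ge\lambda\}$.

If $W$ is empty, the algorithm returns $F_{\theta_1}$. Otherwise Step 3 asks for a fixed point of a linear map on a product of simplices. One exists by Brouwer's theorem, and linear programming finds it.

The second algorithm covers the states by small sets $B_i$. Each state then distributes weight over the indices $i$, using the following subroutine.

> **Subroutine Weights.** Input: a nonempty set $G_s\subseteq[N]$ for every state $s$.
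>
> 1. Put $u_s^0(i)=N^{-1/2}$ for all $s$ and $i$.
> 2. For $j=1,\dots,2H$ and each $s$, let $\bar u=\sum_{s'}P(s,s')u_{s'}^{j-1}$ and set
> $$u_s^j(i)=\begin{cases}\exp(a)\,\bar u(i),&i\in G_s,\\ \max\{\exp(-a)\,\bar u(i),\ 1/(2\sqrt N)\},&i\notin G_s.\end{cases}$$
> Here $a=a_s^j\ge0$ is the largest number for which $\|u_s^j\|_2\le1$.
> 3. Return $\pi_s(i)=\frac1H\sum_{j=1}^Hu_s^j(i)^2$.

> **Algorithm 2: Cover Rounding.** Parameter: $\delta\in(0,1/2]$. With $C_1$ a large absolute constant, set
> $$\gamma=\min\{10^{-6},\kappa\delta/36\},\qquad D=\lceil\gamma^{-2}\rceil,\qquad \omega=10^{-6}\gamma^3,$$
> $$\lambda^2=32\ln(200D/\gamma^2),\qquad N=\lceil C_1\exp(2\lambda^2)\ln(2nH)\rceil.$$
>
> 1. Take an $(\omega^2/D)$-spread solution. For each $s\in V$, group the pairs $(s,T)$ with $m_{s,T}<1/2$ by the value of $\lfloor m_{s,T}/\gamma^2\rfloor$. Choose one *representative* from each group.
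> 2. Obtain $\Pi$ from Lemma 4.2 for the vectors $h_{s,T}$ of the representatives. Put $v_{s,T}=\Pi h_{s,T}$ and
> $$W=\{s:\gamma\le x_s<1/2,\ \|\xi_s-\Pi\xi_s\|\le\gamma/4\}.$$
> 3. Draw independent standard Gaussian vectors $g_1,\dots,g_N$. Let $B_i$ consist of the states $s\in W$ that have a representative with $\langle g_i,v_{s,T}\rangle\ge\lambda\|v_{s,T}\|/2$. If $|B_i|>\gamma^2n$, replace $B_i$ by $\emptyset$.
> 4. Run Weights with $G_s=\{i:s\in B_i\}$ for $s\in W$, and $G_s=[N]$ otherwise. Fail if some $G_s$ is empty.
> 5. Draw independent exponentials $E_1,\dots,E_N$ of mean $1$. Let $U$ consist of the states $s\in W$ with $E_i\le4x_s\pi_s(i)$ for some $i\in G_s$. Return $F_{1/2}\setminus U$.

### 4.1 Algorithm Analysis

To *repeat* an algorithm means to run it independently several times on the same solution and keep the safest output that meets the stated size bound.

**Theorem 4.3.** Fix $\theta_0,\theta_1$, put $w=\theta_1-\theta_0$, and fix $0<r<4(\theta_0(1-\theta_0)-w)$. Let $\omega$ be sufficiently small in terms of $\theta_0,\theta_1,r,\kappa$. For any $\lambda>0$, put
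$$p=\frac{1+2\sqrt w}{\lambda\sqrt{2\pi}},\qquad q=\bar\Phi(\lambda/r).$$
With probability $0.999$, $O(1/\kappa)$ repetitions of Window Rounding give a set $F$ with
$$\Delta(F)\le(1+\kappa)\big(\Lambda(\theta_1)+p\Lambda(\theta_0)\big),\qquad |F|\le qK(\theta_0)+(1-q)K(\theta_1)+\kappa k.$$

The next lemma is the central tool for the second algorithm. Neither the set $I$ nor the starting state is known to the subroutine, and the bound does not depend on $H$.

**Lemma 4.4.** Weights returns probability distributions with $\pi_s(G_s)\ge3/8$. Moreover, fix any nonempty $I\subseteq[N]$ and start the chain at any state. Let $\sigma$ be the first time $t$ with $|G_{s_t}\cap I|<0.9|I|$. Then
$$\mathbb E\sum_{i=1}^N\ \max_{t\le H,\ t<\sigma}\pi_{s_t}(i)=O\Big(1+\ln\frac N{|I|}\Big),$$
where an empty maximum is $0$.

**Theorem 4.5.** With probability $0.999$, a constant number of repetitions of Cover Rounding give an $(O_\kappa(\ln(1/\delta))\rho,\,(1+\delta)k)$-SafeZone.

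We now return to the unknown chain.

**Theorem 4.6 (main theorem).** For each of the following guarantees there is a learner that, on every Markov chain and for every $\rho\in(0,1)$, meets it with probability at least $0.99$.

1. $\Delta(F)\le1.91\rho$ and $|F|\le1.91k^*$.
2. $\Delta(F)\le C\ln(1/\delta)\,\rho$ and $|F|\le(1+\delta)k^*$, for any given $\delta\in(0,1/2]$. Here $C$ is an absolute constant.
3. For any fixed $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$: $\Delta(F)\le\alpha'\rho$ and $|F|\le\beta'k^*$, for some constants $\alpha'<\alpha$ and $\beta'<\beta$.

On the same event, the learner uses $O\big(\frac{Hk^*}{\rho}\ln\frac{2k^*}{\rho}\big)$ trajectories. Its running time is $\mathrm{poly}(k^*,H,1/\rho)$, multiplied by $2^{\mathrm{poly}(1/\delta)}$ in item 2. In item 3 the hidden constants depend on $\alpha$.

### 4.2 Proof Technique

**Escape probability.** In Window Rounding, imagine reading a trajectory backward while carrying a label, which changes only when it conflicts with the current state. A pairwise compatible stretch uses at most two labels, however long it is. By the Markov property, $y_{s_t}$ is the conditional expectation of the label vector at time $t$. Optional stopping then replaces a maximum of $H+1$ Gaussians by a maximum of two.

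In Cover Rounding, the vectors $h_{s_t,H-t}$ have squared variation $O(\rho)$ along any sequence of stopping times. We use this to cut a trajectory into pieces on which the vector changes little, with total expected squared norm $O(\rho)$. For each piece, a $\mathrm{poly}(\delta)$ fraction of the sets $B_i$ covers it well. Lemma 4.4 charges only the logarithm of the inverse of that fraction.

**Set size.** Spreadness makes the number of removed states concentrate. This lets us meet both bounds with a single set.

**Sample complexity.** We do not estimate each transition probability accurately. An exchangeability argument shows that the empirical chain inherits the accuracy of empirical escape frequencies over all subsets of $V$.

## 5 Discussion and Open Problems

The pair $(2,2)$ and the curve through it are not the limit for SafeZone. As the size factor approaches $1$, the best escape factor is $\Theta(\log(1/\delta))$ under the Small-Set Expansion Hypothesis. We do not claim that $1.91$ is optimal, and the best symmetric factor remains open. It is also open whether item 2 of Theorem 4.6 can be achieved in time polynomial in $1/\delta$. That would give escape probability $O(\rho\log k^*)$ with no excess in size.

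## A Hardness

For a weighted undirected graph, let $\mu$ be the stationary measure of its random walk. The expansion $\phi(S)$ is the probability that a stationary step leaves $S$, given that it starts in $S$.

The *Small-Set Expansion Hypothesis* (SSEH) says that for every $\eta>0$ there is $\mu_0>0$ for which the following cases are NP-hard to distinguish: some set of measure $\mu_0$ has expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

For standard normals $X,Y$ with correlation $1-\varepsilon/2$, put $\Gamma_\varepsilon(\bar\Phi(t))=\Pr[Y<t\mid X\ge t]$.

**Fact A.1** ([RSTu, Theorem 3.5]). Under SSEH, for all $q\in\mathbb N$ and $\varepsilon,\gamma>0$, the following cases are NP-hard to distinguish.

- Yes: there are $q$ disjoint sets, each of measure $1/q$ and expansion at most $\varepsilon+o(\varepsilon)$.
- No: every set satisfies $\phi(S)\ge\Gamma_\varepsilon(\mu(S))-\gamma/\mu(S)$.

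**Theorem A.2.** Under SSEH there is $c>0$ with the following property. For every sufficiently small fixed $\delta>0$, it is NP-hard to distinguish explicit chains that have a $(\rho,k)$-SafeZone from those that have no $(c\ln(1/\delta)\rho,(1+\delta)k)$-SafeZone.

*Proof.* Let $q=\lfloor1/(4\delta)\rfloor$. As $\varepsilon\to0$, uniformly for bounded $t$,
$$\Gamma_\varepsilon(\bar\Phi(t))\sim\sqrt{\varepsilon/(2\pi)}\ \frac{|\bar\Phi'(t)|}{\bar\Phi(t)},$$
and the last ratio is at least $t$. Choose $\varepsilon\le1/(16q)$ small enough, with $1/\varepsilon$ an integer, and then choose $\gamma$ small enough. In the Yes case, some set $S_1$ of measure $1/q$ then has expansion at most $2\varepsilon$. In the No case, for an absolute $c_1>0$,
$$\phi(S)\ge c_1\sqrt{\varepsilon\ln q}\qquad\text{whenever }\frac1{4q}\le\mu(S)\le\frac1{\sqrt q}. \tag{2}$$

*Reduction.* Let $M$ be $100q$ times the number of vertices. Make $\lceil M\mu(v)\rceil$ copies of each vertex $v$. Their total number $n$ lies in $[M,M+M/(100q)]$. From a new initial state, the chain picks a vertex according to $\mu$ and then follows the random walk. At each step it occupies a fresh uniformly random copy of the current vertex. Set $H=1/\varepsilon$, $\rho=3/q$ and $k=1+n-M/q$.

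*Yes case.* Delete the copies of $S_1$. At most $k$ states remain. The escape probability is at most $1/q+H\cdot2\varepsilon/q=\rho$.

*No case.* Let $|F|\le(1+\delta)k$. We may assume $\Delta(F)\le1/(4\sqrt q)$, since otherwise $\Delta(F)=\Omega(\rho\ln q)$ already. The set $F$ misses at least $M/q-1-(n+1)/(4q)\ge0.7M/q$ copies. If $\chi(v)$ is the fraction of the copies of $v$ that it misses, then $\mathbb E_\mu\chi\ge1/(2q)$.

Let $Q$ be the walk operator of the graph. Start at a random copy of $v$ and kill the walk with probability $\varepsilon$ before each step. Let $f(v)$ be the probability of meeting a missed copy. Splitting the stationary walk into blocks of $H$ states gives
$$\mathbb E_\mu f\le\Delta(F)\sum_{j\ge0}(1-\varepsilon)^{jH}\le2\Delta(F).$$
The first-step equation is $f=\chi+(1-\chi)(1-\varepsilon)Qf$. It gives
$$b:=f-(1-\varepsilon)Qf=\chi\big(1-(1-\varepsilon)Qf\big)\ge\chi(1-f),\qquad \mathbb E_\mu b=\varepsilon\,\mathbb E_\mu f.$$
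Thus $\mathbb E_\mu[\chi\mathbf 1_{f<3/4}]\le4\varepsilon\le1/(4q)$, and so $\mu\{f\ge3/4\}\ge1/(4q)$. Markov's inequality gives $\mu\{f>1/2\}\le1/\sqrt q$.

Put $\psi=\min\{(f-1/2)_+,1/4\}$. Every level set $\{\psi>a\}$ with $0\le a<1/4$ satisfies (2). Write $\mathcal E(f)=\langle f,(I-Q)f\rangle_\mu$. The standard Cheeger argument, which applies the coarea formula to $\psi^2$ and then Cauchy–Schwarz, gives
$$\mathcal E(f)\ge\mathcal E(\psi)\ge\tfrac12c_1^2\,\varepsilon\ln q\cdot\mathbb E_\mu\psi^2\ge\frac{c_1^2\,\varepsilon\ln q}{128q}.$$
On the other hand, $(1-\varepsilon)\mathcal E(f)\le\langle f,b\rangle_\mu\le\mathbb E_\mu b\le2\varepsilon\Delta(F)$. Hence $\Delta(F)=\Omega(\rho\ln q)$. ∎

## B Proofs of Section 3

*Proof of Lemma 3.1.* Call an estimate of a probability $p$ *accurate* if its error is at most $\kappa(\rho+p)$. By Bernstein's inequality, an empirical frequency from $N$ samples is accurate except with probability $2\exp(-\Omega(\kappa^2\rho N))$.

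**Choosing $V$.** Draw $O(\bar k/(\kappa^2\rho))$ trajectories, with empirical escape function $\tilde\Delta$. Let $V$ minimize $\tilde\Delta(V)+\kappa\rho|V|/\bar k$. This is a minimum-cut problem on the sampled trajectories and their states. Report failure if $|V|>2\bar k/\kappa$. Otherwise add $s_0$ to $V$ at the end of this step.

Suppose $\bar k\ge k^*$, and let $F^*$ be optimal. With probability $0.999$, $\tilde\Delta$ is accurate on all subsets of $F^*$. Comparing $V$ with $F^*$ then gives $|V|\le(1+3\kappa)\bar k/\kappa\le2\bar k/\kappa$. The function $\tilde\Delta$ is submodular, so comparing $V$ with $V\cup F^*$ gives
$$\tilde\Delta(F^*\cap V)\le\tilde\Delta(F^*)+\tilde\Delta(V)-\tilde\Delta(V\cup F^*)\le\tilde\Delta(F^*)+\kappa\rho.$$
Accuracy on $F^*$ and on $F^*\cap V$ proves item 1.

**Building the chain.** Send every trajectory to $\bot$ when it first leaves $V$. This preserves $\Delta(F)$ for $F\subseteq V$. Let $n=|V|$ and $\epsilon=\kappa\rho$. Let $N$ be a multiple of $4$ of order $\frac{Hn}{\kappa^2\rho}\ln\frac{2n}\epsilon$, with a large enough constant. For $s\in V$, let $\mu_s$ be the expected number of transitions made from $s$ in one trajectory.

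Draw $N$ trajectories, and let $N_s$ count their transitions from $s$. Call $s$ *heavy* if $N_s\ge\epsilon N/n$, and *light* otherwise. Draw $4N$ further trajectories. For heavy $s$, let $\hat P(s,\cdot)$ be the empirical law of the first $N_s$ transitions from $s$ in this second batch. Report failure if there are too few. Light states move to $\bot$.

One trajectory contributes at most $H$ to each count. By Chernoff bounds, the following hold with probability $0.999$:

- every heavy state has $N\mu_s/2\le N_s\le2N\mu_s$;
- every light state has $\mu_s\le2\epsilon/n$;
- the second batch contains enough transitions.

Fix a first batch with the first two properties. Let $P'$ be the true chain modified so that light states move to $\bot$. Its escape function satisfies $|\Delta'-\Delta|\le2\epsilon$.

**Accuracy.** Give each state an infinite stack of independent successors, and generate the second batch by reading these stacks. Let $\mathcal C$ record the multiset of the top $N_s$ entries of each heavy stack. Whenever the construction succeeds, $\hat P$ is the empirical chain of $\mathcal C$.

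For the analysis, read the same stacks again from the top to generate $N/4$ trajectories $\tau_1,\tau_2,\dots$ of $P'$. These trajectories are independent. Define two events:

- $\mathcal G$: at most $N_s$ entries are used from each heavy stack;
- $\mathcal G'$: the empirical escape frequency is accurate for $\Delta'(F)$, for every $F\subseteq V$.

The expected use of stack $s$ is at most $N_s/2$. Chernoff and union bounds therefore give $\Pr[\mathcal G\cap\mathcal G']\ge1-\epsilon/1000$. So with probability $0.999$ over $\mathcal C$, we have $\Pr[\mathcal G\cap\mathcal G'\mid\mathcal C]\ge1-\epsilon$.

Given $\mathcal C$, the top entries are in uniformly random order. The probability of any outcome in $\mathcal G$ depends only on its transition counts, and so is unchanged when the trajectories are permuted. Consequently $\Pr[\tau_i\not\subseteq F,\ \mathcal G\mid\mathcal C]$ does not depend on $i$. Averaging over $i$ gives, for every $F\subseteq V$,
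$$\big|\Pr[\tau_1\not\subseteq F\mid\mathcal C]-\Delta'(F)\big|\le\kappa(\rho+\Delta'(F))+2\epsilon.$$

Finally, given $\mathcal C$, the trajectory $\tau_1$ samples entries without replacement, whereas $\hat P$ samples with replacement. In the natural coupling, the $i$-th transition from $s$ causes a first disagreement with probability at most $(i-1)/N_s$. If $\tau_1$ makes $n_s$ transitions from $s$, the total variation distance is at most $\mathbb E[\sum_{s\text{ heavy}}n_s^2/N_s\mid\mathcal C]$. Its expectation is at most
$$\sum_{s\text{ heavy}}\frac{H\mu_s}{N_s}\le\frac{2Hn}N\le\frac\epsilon{1000}.$$
The distance is thus at most $\epsilon$ with probability $0.999$. Adding the errors proves item 2. ∎

## C Proofs of Section 4

### C.1 Spread solutions

*Proof of Lemma 4.1.* Maintain a center $c\in[0,1]^V$, initially $0$. Let $\Sigma$ be the Gram matrix of the vectors $h_s-c_se$ for $s\in V$. It is linear in the variables of the relaxation, and $\operatorname{tr}\Sigma\le n$. Minimize the Frobenius norm $\|\Sigma\|_F$ over feasible solutions.

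If $\|\Sigma\|_F\le\eta n$, the solution is $\eta$-spread, because $\Sigma$ is the Gram matrix of the $\xi_s$ plus $(x-c)(x-c)^\top$.

Otherwise let $f=\mathbf 1_{V\setminus F^*}-c$. The intended solution has matrix $ff^\top$, so optimality gives
$$f^\top\Sigma f\ge\|\Sigma\|_F^2>\eta^2n^2.$$
Since $\|f\|^2\le n$, eigenvalues below $\eta^2n/2$ contribute at most $\eta^2n^2/2$ to the left side. There are at most $2/\eta^2$ other eigenvalues, and their sum is at most $n$. One of their unit eigenvectors $v$ therefore satisfies $|\langle v,f\rangle|\ge\eta\sqrt{n/2}$.

Branch over these eigenvectors and both signs. In each branch, replace $c$ by $c\pm\eta\sqrt{n/2}\,v$, clipped to $[0,1]^V$. In some branch, $\|f\|^2$ decreases by at least $\eta^2n/2$. A search to depth $2/\eta^2$ thus finds a spread solution. ∎

*Proof of Lemma 4.2.* The matrix $\sum_ib_ib_i^\top$ has at most $D/\omega$ eigenvalues above $\omega n$. Let $\Pi$ project onto the orthogonal complement of their eigenvectors. The first bound follows. Each removed direction contributes at most $\omega^2n/D$ to the second sum. ∎

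### C.2 Proof of Theorem 4.3

Put $r_0=4(\theta_0(1-\theta_0)-w)$. Each state of $W$ is compatible with itself. Compatible states $s,s'$ satisfy
$$\langle2\xi_s,2\xi_{s'}\rangle=4\big(1-\nu(s,s')-(1-x_s)(1-x_{s'})\big)\ge r_0, \tag{3}$$
$$\|h_s-h_{s'}\|^2=2\nu(s,s')-x_s-x_{s'}\le2w. \tag{4}$$
Also $\|2\xi_s\|\le1$, and hence $\|y_s\|\le1$.

**Set size.** For $s\in W$, the distribution $\pi_s$ is supported on labels compatible with $s$. By (3),
$$\|\Pi y_s\|\ge\langle y_s,2\Pi\xi_s\rangle\ge r_0-2\|\xi_s-\Pi\xi_s\|.$$
So the set $W'=\{s\in W:\|\Pi y_s\|\ge r\}$ omits at most $4\omega n/(r_0-r)^2$ states of $W$. Each state of $W'$ is removed with probability at least $q$.

Gebelein's inequality says that functions of two jointly Gaussian variables have correlation at most the absolute correlation of the variables. With Lemma 4.2 and Cauchy–Schwarz, it bounds the variance of the number removed from $W'$ by
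$$r^{-2}\sum_{s,s'\in W'}|\langle\Pi y_s,\Pi y_{s'}\rangle|\le\sqrt\omega\,n^2/r^2.$$
Recall that $n\le6k/\kappa$. For small enough $\omega$, Chebyshev's inequality shows that at least $q|W|-\kappa k$ states are removed, except with probability $\kappa/4$. This is the size bound.

**Escape probability.** Given a trajectory, draw $\ell_H$ from $\pi_{s_H}$ and set $\ell_t=R_{s_t}(\ell_{t+1})$ for $t<H$. By backward induction and the Markov property, the law of $\ell_t$ given $\mathcal F_t$ is $\pi_{s_t}$. In particular,
$$y_{s_t}=\mathbb E[2\xi_{\ell_t}\mid\mathcal F_t]\qquad\text{when }s_t\in W. \tag{5}$$

Let $J$ be the set of times $t$ with $s_t\in W$ and $\nu((s_0,\dots,s_t))<\theta_1$. The event $t\in J$ belongs to $\mathcal F_t$, and the states visited at times in $J$ are pairwise compatible.

The labels $\ell_t$ for $t\in J$ take at most two values. To see this, read backward from $t^*=\max J$. The first change replaces the label by a state visited at a time in $J$, and no further change is possible. Both values are compatible with $s_{t^*}$. By (R3) and (4), the two vectors $2\xi_\ell$ are at distance at most $4\sqrt w$.

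Let $Z$ be the maximum of $0$ and the numbers $\langle g,2\Pi\xi_{\ell_t}\rangle$ for $t\in J$. The range of three numbers is half the sum of their pairwise distances. By symmetry of $g$, any two vectors $b,b'$ therefore satisfy
$$\mathbb E_g\max\{0,\langle g,b\rangle,\langle g,b'\rangle\}=\frac{\|b\|+\|b'\|+\|b-b'\|}{2\sqrt{2\pi}}.$$
Since $J\ne\emptyset$ implies $\nu(\tau)\ge\theta_0$, we get $\mathbb EZ\le\lambda p\,\Lambda(\theta_0)$.

Fix $g$, and let $\sigma$ be the first $t\in J$ with $\langle g,\Pi y_{s_t}\rangle\ge\lambda$, or $\infty$ if there is none. By (5),
$$\lambda\Pr[\sigma<\infty\mid g]\le\sum_t\mathbb E\big[\mathbf 1_{\sigma=t}\langle g,2\Pi\xi_{\ell_t}\rangle\mid g\big]\le\mathbb E[Z\mid g].$$
An escaping trajectory has $\nu(\tau)\ge\theta_1$ or $\sigma<\infty$. Hence $\mathbb E_g\Delta(F)\le\Lambda(\theta_1)+p\Lambda(\theta_0)$.

By Markov's inequality, the claimed escape bound holds with probability at least $\kappa/2$. Both bounds hold with probability at least $\kappa/4$, and repetition completes the proof. ∎

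### C.3 Proof of Lemma 4.4

**One update.** By induction, $\|\bar u\|_2\le1$ and every entry of $\bar u$ is at least $1/(2\sqrt N)$. The updated vector equals $\bar u$ at $a=0$, and its norm tends to infinity with $a$. So the largest admissible $a$ exists, and the result $u=u_s^j$ is a unit vector.

At this $a$, the right derivative of the squared norm is nonnegative. Thus $\sum_{i\in G_s}u(i)^2$ is at least the squared mass of the entries outside $G_s$ that exceed the floor. Entries at the floor have squared mass at most $1/4$. It follows that $\sum_{i\in G_s}u(i)^2\ge3/8$, which proves the first claim. Entrywise, we also have
$$\exp(-a)\,\bar u\le u\le\exp(a)\,\bar u. \tag{6}$$

**Total size of the updates.** Fix $L\le2H$. For $t\le L$ write $u_t=u_{s_t}^{L-t}$, and for $t<L$ write $a_t=a_{s_t}^{L-t}$. The vector $\bar u$ used to compute $u_t$ is $\mathbb E[u_{t+1}\mid\mathcal F_t]$. Put $\sigma'=\min\{\sigma,L\}$, and consider the concave function
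$$\Psi(u)=\frac1{|I|}\sum_{i\in I}\ln u(i).$$
On our vectors, it takes values in $[-\ln(2\sqrt N),-\ln\sqrt{|I|}]$.

For $t<\sigma'$, at least $90\%$ of the entries in $I$ are multiplied by $\exp(a_t)$. The others are multiplied by at least $\exp(-a_t)$. By Jensen's inequality,
$$\Psi(u_t)\ge\mathbb E[\Psi(u_{t+1})\mid\mathcal F_t]+0.8a_t.$$
Summing up to $\sigma'$ gives
$$\mathbb E\sum_{t<\sigma'}a_t\le\tfrac54\ln\big(2\sqrt{N/|I|}\big). \tag{7}$$

**The maximum.** Split the times $0,\dots,L-1$ into consecutive blocks. A block that starts at $b$ ends at the first $b'\ge b$ with $a_b+\dots+a_{b'}>1$, or at $L-1$ if there is none. These endpoints are stopping times. At most $1+\sum_{t<\sigma'}a_t$ blocks start before $\sigma'$.

By (6), for each $i$ the process $u_t(i)\exp(a_b+\dots+a_{t-1})$, $t\ge b$, is a nonnegative submartingale. For $t\le b'$, the exponential factor lies in $[1,3]$. Apply Doob's $L^2$ maximal inequality to each coordinate. Since $\|u_{b'}\|_2=1$,
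$$\mathbb E\Big[\sum_i\max_{b\le t\le b'}u_t(i)^2\,\Big|\,\mathcal F_b\Big]\le36.$$
Summing over the blocks that start before $\sigma'$ and using (7),
$$\mathbb E\sum_i\max_{t<\min\{\sigma,L\}}u_{s_t}^{L-t}(i)^2=O\Big(1+\ln\frac N{|I|}\Big). \tag{8}$$

**Removing the time index.** For $t\le H$, we have $\pi_{s_t}(i)=\frac1H\sum_{L=t+1}^{t+H}u_{s_t}^{L-t}(i)^2$. Therefore
$$\max_{t\le H,\ t<\sigma}\pi_{s_t}(i)\le\frac1H\sum_{L=1}^{2H}\ \max_{t<\min\{\sigma,L\}}u_{s_t}^{L-t}(i)^2.$$
Sum over $i$ and apply (8). ∎

### C.4 Proof of Theorem 4.5

Write $z_t=(s_t,H-t)$ for $t\le H$, and set $h_{z_{H+1}}=0$.

**Lemma C.1.** For stopping times $0\le\sigma_1\le\sigma_2\le\dots\le H+1$,
$$\mathbb E\sum_j\|h_{z_{\sigma_{j+1}}}-h_{z_{\sigma_j}}\|^2\le8\rho.$$

*Proof.* Let $Y_t=\sum_{i<t}d_{z_i}$. Then $M_t=h_{z_t}+Y_t$ is a martingale with $M_{H+1}=Y_{H+1}$. In particular, $\mathbb E[\sum_{i\ge t}d_{z_i}\mid\mathcal F_t]=h_{z_t}$. By (R1) and (R4),
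$$\mathbb E\|Y_{H+1}\|^2\le2\sum_t\mathbb E\langle d_{z_t},h_{z_t}\rangle\le2\sum_t\mathbb E\langle d_{z_t},e\rangle=2m_{s_0,H}\le2\rho.$$
The increments of $M$ between the stopping times are orthogonal in expectation. Those of $Y$ have pairwise nonnegative inner products, by (R1). For each of the two processes, the expected sum of squared increments is therefore at most $2\rho$. The claim follows from $h_{z_t}=M_t-Y_t$. ∎

**Active pairs.** Call $(s,T)$ *active* if $s\in W$ and $m_{s,T}<1/2$. By (R2), an active pair has $\langle h_{s,T},\xi_s\rangle=x_s(1-m_{s,T})\ge x_s/2$. By the definition of $W$, it then has $\langle v_{s,T},\xi_s\rangle\ge x_s/2-\gamma/4\ge x_s/4$. Since $\|\xi_s\|^2\le x_s$,
$$\|v_{s,T}\|^2\ge x_s/16\ge\gamma/16. \tag{9}$$
For an active pair $z$, write $\hat v_z=v_z/\|v_z\|$ and define
$$A_z=\{s:\ \text{some active }(s,T)\text{ has }\|v_{s,T}-v_z\|\le\|v_z\|/4\}.$$

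Let $T\ge T'$ and $b=h_{s,T}-h_{s,T'}$. Both $b$ and $e-b=(e-h_{s,T})+h_{s,T'}$ are sums of vectors listed in (R1). Thus $\|b\|^2\le\langle b,e\rangle=m_{s,T}-m_{s,T'}$.

Consequently, the vector $v_{s,T}$ of an active pair is within $\gamma$ of that of its representative. By (9), $\gamma\le0.004\|v_{s,T}\|$. Every $s\in A_z$ therefore has a representative $z'$ with $\|v_{z'}-v_z\|\le0.26\|v_z\|$, and hence with $\langle\hat v_{z'},\hat v_z\rangle\ge0.9$.

**The cover.** For an active pair $z$, let
$$I_z=\{i:\lambda\le\langle g_i,\hat v_z\rangle\le2\lambda\}.$$
Each index lies in $I_z$ with probability at least $\exp(-2\lambda^2)$. Condition on $i\in I_z$, and consider $B_i$ before its possible replacement by $\emptyset$.

- A given state of $A_z$ is missing from $B_i$ with probability at most $\exp(-0.08\lambda^2)\le0.01$.
- By (9) and Lemma 4.2, at most $1024\omega n/\gamma\le\gamma^2n/200$ active representatives $z'$ have $\langle\hat v_{z'},\hat v_z\rangle>1/8$.
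- Each other active representative passes the test in Step 3 with probability at most $\exp(-\lambda^2/32)=\gamma^2/(200D)$.

The conditional expectation of $|B_i|$ is thus at most $\gamma^2n/100$, so $B_i$ is replaced with probability at most $0.01$. Each $s\in A_z$ lies in the final $B_i$ with conditional probability at least $0.98$.

By Chernoff and union bounds, with probability at least $0.9$ every active $z$ satisfies
$$|I_z|\ge\tfrac12N\exp(-2\lambda^2),\qquad |G_s\cap I_z|\ge0.9|I_z|\quad\text{for all }s\in A_z. \tag{10}$$
Fix Gaussian vectors for which (10) holds. Every $s\in W$ lies in $A_{(s,0)}$, so Step 4 does not fail.

**Set size.** For $s\in W$, Lemma 4.4 and $x_s<1/2$ give
$$\Pr[s\in U]=1-\exp(-4x_s\pi_s(G_s))\ge1-\exp(-3x_s/2)\ge x_s.$$
At most $16\omega n/\gamma^2\le\gamma n$ states have $\|\xi_s-\Pi\xi_s\|>\gamma/4$. The states with $x_s<\gamma$ have total $x$-mass at most $\gamma n$. By (R4), $\mathbb E|F|\le k+2\gamma n$.

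Put $b_s(i)=4x_s\pi_s(i)\mathbf 1_{i\in G_s}\le2\pi_s(i)$. The covariance of the events $s\notin U$ and $s'\notin U$ is
$$\exp\Big(-\sum_i\max\{b_s(i),b_{s'}(i)\}\Big)-\exp\Big(-\sum_i(b_s(i)+b_{s'}(i))\Big)\le\sum_i\min\{b_s(i),b_{s'}(i)\}.$$
Every $B_i$ has at most $\gamma^2n$ states, so summing over $s,s'\in W$ gives $\operatorname{Var}|U|\le2\gamma^2n^2$. With probability at least $7/8$,
$$|F|\le k+6\gamma n\le(1+\delta)k.$$

**Escape probability.** Each first time below is set to $H+1$ if it does not occur. Let $\zeta$ be the first $t$ with $m_{z_t}\ge1/2$. By (R1), $m_{z_t}$ is a nonnegative supermartingale, so $\Pr[\zeta\le H]\le2\rho$. Since $x_{s_t}\le m_{z_t}$, an escape before time $\zeta$ must be a visit to $U$.

Let $\sigma_1$ be the first time at which $z_t$ is active. Let $\sigma_{j+1}$ be the first $t>\sigma_j$ at which $z_t$ is active and $\|v_{z_t}-v_{z_{\sigma_j}}\|>\|v_{z_{\sigma_j}}\|/4$. The map $\Pi$ is a contraction and $h_{z_{H+1}}=0$, so Lemma C.1 gives
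$$\mathbb E\sum_{j:\,\sigma_j\le H}\|v_{z_{\sigma_j}}\|^2\le128\rho. \tag{11}$$

Every visit to $W$ before $\zeta$ lies in one of the intervals $J_j=[\sigma_j,\min\{\sigma_{j+1},\zeta\})$. Fix $j$ with $\sigma_j\le H$, and write $z=z_{\sigma_j}$. If $t\in J_j$ and $s_t\in W$, then $z_t$ is active and $s_t\in A_z$. By (9),
$$x_{s_t}\le16\|v_{z_t}\|^2\le25\|v_z\|^2.$$
For a fixed trajectory, take a union bound over the exponentials. The probability of visiting $U$ during $J_j$ is at most
$$100\|v_z\|^2\sum_i\max_{t\in J_j}\pi_{s_t}(i).$$

By (10), $|G_{s_t}\cap I_z|\ge0.9|I_z|$ throughout $J_j$. This includes the states outside $W$, for which $G_s=[N]$. Apply the strong Markov property at $\sigma_j$ and Lemma 4.4 with $I=I_z$. The last display has conditional expectation $O(\lambda^2)\|v_z\|^2$ given $\mathcal F_{\sigma_j}$. Summing with (11),
$$\mathbb E\Delta(F)\le2\rho+O(\lambda^2)\rho=O_\kappa(\ln(1/\delta))\,\rho.$$
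With probability at least $7/8$, $\Delta(F)$ is at most eight times this bound. One run therefore meets both bounds with probability at least $0.9\cdot3/4$. Repetition completes the proof. ∎

### C.5 Proof of Theorem 4.6

We first obtain the factors on a reduced instance, up to multiplicative errors $1+O(\kappa)$. For item 2 this is Theorem 4.5.

**Item 1.** Set
$$c=1/0.524<1.9085,\qquad\theta_0=0.476,\qquad\theta_1=0.566,\qquad r=0.637.$$
Then $w=0.09$ and $4(\theta_0(1-\theta_0)-w)=0.637696>r$. Take a solution that is spread enough for Theorem 4.3.

Let $\theta^*$ be the largest $\theta\le1$ with $K(\theta)\le ck$. It exists because $K$ is left-continuous, and $\theta^*\ge\theta_0$ by (1). If $\Delta(F_{\theta^*})\le c\bar\rho$, return $F_{\theta^*}$.

Otherwise $\Lambda(\theta^*)>c\bar\rho$, so (1) gives $\theta^*<0.524$. Write $\theta^*=\theta_0+a$ with $0\le a<0.048$. Since $K(\theta)>ck$ for $\theta>\theta^*$, the two integrals in (1) give
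$$k\ge aK(\theta_0)+(0.09-a)ck+0.434K(\theta_1),$$
$$\bar\rho\ge0.476\Lambda(\theta_0)+ac\bar\rho+(0.09-a)\Lambda(\theta_1).$$
Use $0.524c=1$ in both inequalities and $\Lambda(\theta_0)\ge c\bar\rho$ in the second. This yields
$$\frac{aK(\theta_0)+0.434K(\theta_1)}{a+0.434}\le ck,\qquad \Lambda(\theta_1)+\frac{0.042}{0.09-a}\Lambda(\theta_0)\le c\bar\rho. \tag{12}$$

Apply Theorem 4.3 with $\lambda=24r(0.09-a)$. Then
$$p=\frac{1.6}{15.288\sqrt{2\pi}\,(0.09-a)}\le\frac{0.042}{0.09-a},\qquad q=\bar\Phi(2.16-24a).$$
The function $\bar\Phi$ is convex on $[0,\infty)$, with $\bar\Phi(1.72)=0.04271\ldots$ and $\bar\Phi'(1.72)=-0.09088\ldots$. Its tangent at $1.72$ gives
$$q\ge0.002+2.16a\ge\frac a{a+0.434}.$$
The last inequality is equivalent to $2.16a^2-0.06056a+0.000868\ge0$, which holds because the discriminant is negative. By (12) and $K(\theta_0)\le K(\theta_1)$, the output is a $((1+\kappa)c\bar\rho,(c+\kappa)k)$-SafeZone.

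**Item 3.** Put $\theta=1/\alpha$, so that $\beta=1/(1-\theta)$. Take
$$\theta_0=\theta-w/4,\qquad\theta_1=\theta_0+w,\qquad r=2\theta(1-\theta),\qquad\lambda=2.$$
For a small enough constant $w>0$, Theorem 4.3 applies with $p\le1/2$ and $q\ge w/(1-\theta_0)$.

By (1), $wK(\theta_0)+(1-\theta_1)K(\theta_1)\le k$. Hence both $F_{\theta_0}$ and the rounded set have size at most $k/(1-\theta+w/4)+\kappa k$. Again by (1),
$$(\theta_0-w/2)\Lambda(\theta_0)+w\big(\Lambda(\theta_1)+\Lambda(\theta_0)/2\big)\le\bar\rho.$$
So one of the two sets has escape probability at most $(1+\kappa)\bar\rho/(\theta+w/4)$. For small $\kappa$, the escape factor is strictly below $\alpha$ and the size factor is strictly below $\beta$.

**The learner.** Let $(\alpha_0,\beta_0)$ be the factors obtained above for the item in question. For $\bar k=1,2,4,\dots$, run Lemma 3.1. For each integer $k\in(\bar k/2,\bar k]$, in increasing order, do the following.

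1. Run the rounding algorithm on the constructed chain, with size parameter $k$ and escape parameter $(1+C_2\kappa)\rho$. Move on if a step fails or the output has more than $\beta_0k$ states.
2. Estimate $\Delta(F)$ from $O(\ln(2k)/(\kappa^2\rho))$ fresh trajectories. The estimate is accurate, in the sense of Appendix B, except with probability $0.001/k^2$.
3. Return $F$ if the estimate is at most $(1+C_3\kappa)\alpha_0\rho$.

Here $C_2$, and then $C_3$, are large enough absolute constants. With probability at least $0.998$, all the estimates in Step 2 are accurate. Any returned set then has $\Delta(F)\le(1+O(\kappa))\alpha_0\rho$.

Suppose the search reaches $k=k^*$. Lemma 3.1, the sample in (R5) and the rounding all succeed, except with total probability $0.007$. By Lemma 3.1, Step 1 is then run on a reduced instance, and its output passes Step 3.

Thus, with probability at least $0.99$, the search stops at some $k\le k^*$ and returns a $((1+O(\kappa))\alpha_0\rho,\beta_0k^*)$-SafeZone. A sufficiently small constant $\kappa$ gives all three guarantees. It is absolute in items 1 and 2, and depends on $\alpha$ in item 3.

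The search uses only values $\bar k<2k^*$. Summing the sample sizes in Lemma 3.1 and Step 2 gives $O\big(\frac{Hk^*}\rho\ln\frac{2k^*}\rho\big)$. The running time follows from Lemma 4.1, where $1/\eta$ is constant in items 1 and 3 and is $\mathrm{poly}(1/\delta)$ in item 2. ∎
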